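\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Rf}{\mathcal{R}^{\mathrm{full}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}

\title{Network Dismantling and the Minimax Regret of Adversarial Influence Maximization on Connected Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

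\begin{abstract}
In the adversarial influence maximization game of Khim, Jog, and Loh, a player seeds $k$ of the $n$ vertices of a network in each of $T$ rounds, an oblivious adversary decides which edges transmit, and the player earns the fraction of vertices reached. For undirected networks, their bounds leave a gap between $\sqrt T$ and $\sqrt{nT}$ on the complete graph with one seed, and they asked what happens for other topologies and for several seeds. We determine the minimax regret on every connected undirected graph, up to a factor $k^{O(1)}\sqrt{\log n}$, for $n\ge4$, $k\le n/2$, and $T\ge n^2\log n$. It is $\sqrt{T\beta_k}$, where $\beta_k$ is the fraction of vertices in the largest component left by an optimal deletion of $k$ vertices. The one exception is a star with one seed, where the regret is zero. For one seed with full information, at the same horizons, we determine the regret up to universal constants in terms of a multiscale entropy of the graph. Examples show that the condition on $T$ is necessary up to logarithms, and that partial feedback can cost a factor $\sqrt{\log n/\log\log n}$ even at long horizons.
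\end{abstract}

\section{Introduction}

Influence maximization asks where to start a spreading process in a network so that it reaches as many vertices as possible \cite{kkt}. The law of the process is seldom known in advance, and a large literature studies how to learn good seeds from repeated campaigns. Most of this work assumes that the campaigns are independent draws from one stochastic model \cite{carpentier,olkhovskaya,vaswani,wen}.

Khim, Jog, and Loh \cite{kjl} removed that assumption. In their game, only the graph is fixed. An adversary opens an arbitrary set of edges in each round, and the player sees the part of the network that its seeds reach. For one seed on the directed complete graph, they showed that the minimax regret is $\Theta(\sqrt{nT})$, as in an unstructured bandit problem. For one seed on undirected graphs, they proved an upper bound of order $\sqrt{nT}$, and a lower bound of order $\sqrt T$ for the complete graph. They asked whether undirected feedback makes the game easier than a bandit problem, and what lower bounds hold for other topologies and for several seeds. Since the graph is the only structure in the model, these are all parts of one question: which property of a network governs how hard it is to learn where to seed it?

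We show that the property is resistance to vertex deletion. Let $\beta_k$ be the fraction of vertices in the largest component that remains when $k$ vertices are deleted so as to make that component as small as possible. This is the objective of network dismantling \cite{braunstein,morone}. Our main theorem states that on every connected graph with $n\ge4$ vertices, for $k\le n/2$ and $T\ge n^2\log n$, the minimax regret lies between constant multiples of
\[
k^{-3/2}\sqrt{T\beta_k}\qquad\text{and}\qquad k^{3/2}\sqrt{T\beta_k\log n},
\]
unless $k=1$ and the graph is a star. Regret is measured against the best set of $k$ seeds, with no approximation factor. The lower bound holds even if the player sees every edge after each round. For fixed $k$ and long horizons, undirected feedback is therefore within a factor $O(\sqrt{\log n})$ of full information on every connected network. The strategy behind the upper bound keeps one weight for each set of $k$ vertices, so it is not efficient for large $k$.

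We then study the logarithmic factor. It is necessary for fixed $k$ when the graph has a 2-connected subgraph of linear size and $n\beta_k\ge8k^2$. In particular, the single-seed regret on large complete graphs is $\Theta(\min\{T,\sqrt{T\log n}\})$, so neither bound of \cite{kjl} is tight there. For one seed with full information and $T\ge n^2\log n$, we identify the regret of every connected graph up to universal constants. Finally, we give graphs on which partial feedback is provably costly, both at long and at short horizons.

Section~\ref{sec:prelim} defines the game and the graph parameters. Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} lists what remains open. The appendices contain a comparison with earlier work and all proofs.

\paragraph{Notation.}
Logarithms are natural, $H$ denotes Shannon entropy, and $x_+=\max\{x,0\}$. The letters $c,c'$ denote positive constants that may change from line to line. They are universal unless stated otherwise. A vertex set is \emph{connected} if it induces a connected subgraph, and a \emph{connected partition} is a partition of all the vertices into connected sets.

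\section{Background and preliminaries}
\label{sec:prelim}

\subsection{The repeated game}

Throughout, $G=(V,E)$ is a connected undirected graph with $n\ge4$ vertices. The player knows $G$ and the horizon $T$. Before play begins, the adversary chooses sets of open edges $A_1,\dots,A_T\subseteq E$, possibly at random. We call the components of $(V,A_t)$ the \emph{clusters} of round $t$.

In round $t$, the player chooses a set $S_t$ of $k$ sources, or seeds. Let $g(A,S)$ be the number of vertices in the clusters of $A$ that meet $S$. The player earns $f(A_t,S_t)$, where $f=g/n$. It then observes the status of all edges incident to the vertices reached. In particular, it learns each cluster that meets $S_t$.

\subsection{Minimax regret}

Following \cite{kjl}, we study the minimax pseudo-regret
\[
\R_k(G,T)=\inf_{\text{player}}\ \sup_{\text{adversary}}\ \max_{|S|=k}\ \E\sum_{t=1}^T\bigl(f(A_t,S)-f(A_t,S_t)\bigr).
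\]
For each player, the supremum is attained by a deterministic sequence of edge sets. Hence the value is unchanged if the maximum over $S$ is moved inside the expectation. We write $\Rf_k(G,T)$ for the same quantity when all of $A_t$ is revealed after round $t$. Clearly $\Rf_k\le\R_k$.

\subsection{Two graph parameters}

The \emph{dismantling profile} of $G$ is given by
\[
b_k=\min_{|U|=k}\ \max\{|D|: D\text{ is a component of }G-U\},\qquad \beta_k=b_k/n .
\]

The second parameter refines $\beta_1$. Fix a vertex $r$ whose deletion attains $b_1$. A \emph{branch at $u$} is a component of $G-u$ that does not contain $r$. Any two branches are nested or disjoint (Lemma~\ref{lem:cells}). For an integer $s\ge1$, set $\pi_s(v)=u$ if $v$ lies in a branch at $u$ that is maximal among branches with at most $s$ vertices. If $v$ lies in no branch that small, set $\pi_s(v)=v$. Thus $\pi_s$ collapses each small branch onto its point of attachment, and $\pi_s\equiv r$ for $s\ge b_1$. The \emph{branch entropy} of $G$ is
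\[
\cH(G)=\frac1n\,\max_W\ \sum_{s\ge1}H\bigl(\pi_s(W)\bigr),
\]
where the maximum is over all distributions of a random vertex $W$. Note that $\cH(G)\le\beta_1\log n$.

\section{Main results}
\label{sec:results}

\subsection{Any number of sources}

\begin{theorem}[Minimax regret of a connected network]
\label{thm:main}
Let $1\le k\le n/2$ and $T\ge n^2\log n$. If $k=1$, suppose that $G$ is not a star. Then
\[
c\,k^{-3/2}\sqrt{T\beta_k}\ \le\ \Rf_k(G,T)\ \le\ \R_k(G,T)\ \le\ c'k^{3/2}\sqrt{T\beta_k\log n}.
\]
\end{theorem}

In the excluded case, the center of the star is optimal in every round and the regret is zero. Theorem~\ref{thm:main} follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} below, which hold at all horizons.

\begin{remark}
Fix $k$ and ignore the factor $\sqrt{\log n}$. If $m>k$ paths of equal length are joined at a common center, the regret is of order $\sqrt{T/m}$. So every polynomial rate between $\sqrt{T/n}$ and $\sqrt T$ occurs. On the complete bipartite graph $K_{j,n-j}$ with fixed $j\ge2$, the regret is of order $\sqrt T$ for $k<j$ and $\sqrt{T/n}$ for $k\ge j$. One more seed can thus reduce the regret by a factor of about $\sqrt n$.
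\end{remark}

\subsubsection{Upper bounds}

\begin{theorem}
\label{thm:upper}
For all $1\le k<n$ and $T\ge1$,
\[
\R_k(G,T)\le\min\Bigl\{kT\beta_k,\ \ 5\sqrt{kT\log n},\ \ c'\bigl(k^{3/2}\sqrt{T\beta_k\log n}+kb_k\log(nT)\bigr)\Bigr\}.
\]
\end{theorem}

\begin{remark}
Let $U$ attain $b_k$. No seed set beats $U$ by more than $k\beta_k$ in a round, but a seed set can lose to $U$ by a constant. Our strategy estimates rewards one cluster at a time. Clusters that avoid $U$ are small and contribute little variance. A cluster that meets $U$ contributes variance only in proportion to the probability of missing it, and that probability can be charged to the regret itself.
\end{remark}

\subsubsection{Lower bounds}

\begin{theorem}
\label{thm:lower}
Let $1\le k\le n/2$. If $k=1$, suppose that $G$ is not a star. For all $T\ge1$,
\[
\Rf_k(G,T)\ge c\min\bigl\{k^{-2}T\beta_k,\ k^{-3/2}\sqrt{T\beta_k}\bigr\}.
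\]
\end{theorem}

\begin{remark}
A graph that $k$ deletions cannot dismantle has a partition into $k+1$ large connected parts, so the player must leave one part unseeded. The adversary opens each part at a rate that makes all parts equally good on average. For fixed $k$, the largest part then yields a reward of constant order with probability of order $\beta_k$. This explains why the rate is $\sqrt{T\beta_k}$ and not $\beta_k\sqrt T$.
\end{remark}

On networks with a giant 2-connected subgraph, the logarithm in the upper bound is necessary.

\begin{theorem}
\label{thm:block}
Fix $k\ge1$ and $\varepsilon>0$. Suppose that $G$ has a 2-connected subgraph with at least $\varepsilon n$ vertices and that $b_k\ge8k^2$. For all $T\ge1$,
\[
\Rf_k(G,T)\ge c_{k,\varepsilon}\min\bigl\{T\beta_k,\ \sqrt{T\beta_k\log n}\bigr\},
\]
where $c_{k,\varepsilon}>0$ depends only on $k$ and $\varepsilon$.
\end{theorem}

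\begin{remark}
For fixed $k$ and $n\ge9k^2$, Theorems~\ref{thm:upper} and~\ref{thm:block} give $\R_k(K_n,T)=\Theta(\min\{T,\sqrt{T\log n}\})$ at all horizons. The lower end of Theorem~\ref{thm:main} is also attained. If two equal stars are joined at their centers, then $\beta_1=1/2$, and a two-armed bandit algorithm on the centers has regret $O(\sqrt T)$.
\end{remark}

\subsection{A single source}

\subsubsection{The exact rate with full information}

\begin{theorem}
\label{thm:entropy}
For $T\ge n^2\log n$,
\[
c\sqrt{T\,\cH(G)}\ \le\ \Rf_1(G,T)\ \le\ 10\sqrt{T\,\cH(G)}.
\]
\end{theorem}

\begin{remark}
The branch entropy is zero for stars, of order $1$ for complete binary trees, and of order $\log n$ for paths and 2-connected graphs. The recursion~\eqref{eq:recursion} computes it to within a constant factor. The lower bound also applies to $\R_1$.
\end{remark}

\subsubsection{The cost of partial feedback}

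\begin{theorem}
\label{thm:examples}
\begin{enumerate}
\item[(a)] There are arbitrarily large connected graphs such that, for all $T\ge n^2\log n$,
\[
\R_1(G,T)\ge c\sqrt{T\log n}\qquad\text{and}\qquad\Rf_1(G,T)\le c'\sqrt{T\log\log n}.
\]
\item[(b)] For all integers $m,N\ge2$, there is a connected graph with $n=2mN+1$ and $b_1=2N$ such that, for all $T\ge1$,
\[
\R_1(G,T)\ge c\min\bigl\{T\beta_1,\ \sqrt T,\ b_1\bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) shows that the bound $\R_1=O(\sqrt{\log n})\,\Rf_1$ implied by Theorem~\ref{thm:main} is nearly sharp. Part (b) and Theorem~\ref{thm:lower} show that, for $k=1$ on the graphs of part (b), Theorem~\ref{thm:upper} is tight up to logarithms at every horizon. Taking $m=\lceil\log^2N\rceil$ and $T=N^2$ gives $\R_1\ge cN$, whereas $\sqrt{T\beta_1\log n}=o(N)$. So the conclusion of Theorem~\ref{thm:main} can fail when $T$ is of order $n^2/\log^4n$.
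\end{remark}

\section{Discussion}
\label{sec:discussion}

For a fixed number of seeds and long horizons, the dismantling profile determines the regret of a connected undirected network to within a factor $O(\sqrt{\log n})$. Several questions remain. Under partial feedback we have not located the regret inside that window for every graph, and Theorem~\ref{thm:examples}(a) shows that branch entropy does not do so. Below the horizon $n^2\log n$, we do not have matching bounds for every graph. The upper and lower bounds differ by a factor $k^3$, which we have not tried to optimize. Finally, the full-information strategy in Theorem~\ref{thm:entropy} comes from the minimax theorem, and an efficient version would be of interest.

\appendix

\section{Related work}

The closest work is \cite{kjl}, and we know of no published improvement of its bounds for undirected graphs. For $k>1$, it uses the online greedy method of \cite{streeter} to bound the regret against a $1-1/e$ fraction of the optimum by $O(k\sqrt{nT})$. That strategy is efficient, and it receives feedback after each seed. Ours chooses all seeds at once and competes with the optimum itself. The results of \cite{carpentier,olkhovskaya,vaswani,wen} concern stochastic models. Carpentier and Valko \cite{carpentier} use the fact that influential vertices of an undirected network are also often reached, which has a counterpart in our second upper bound. Morone and Makse \cite{morone} proposed optimal dismantling sets as a way to identify influencers. Here the dismantling set need not be a good seed set, and it is the dismantling \emph{value} that measures the difficulty of learning.

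We use several known techniques. Dividing by the probability of observation is standard for feedback graphs \cite{alon,mannor}. The general bounds there depend on the independence number, which here is the number of clusters and may be linear in $n$. Combining entropy with a small logarithmic barrier is due to Bubeck, Cohen, and Li \cite{bcl}. Lower bounds built from a tree of random blocks go back to Ben-David, P\'al, and Shalev-Shwartz \cite{bendavid}. Casel et al.~\cite{casel} develop dualities between connected packings and separators, and Lemma~\ref{lem:packing} is an elementary statement of that kind. The upper bound in Theorem~\ref{thm:entropy} combines the Bayesian method of \cite{russo,bdkp}, chaining of mutual information \cite{asadi}, and the logarithmic inequality behind the Prod algorithm \cite{cms}. Weighted sums of entropies over nested partitions also appear in \cite{martin}. Theorem~\ref{thm:examples}(a) embeds a grouped experts problem of the kind studied in \cite{chz}.

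\section{Upper bound proofs}

Write $b=b_k$ and $\beta=\beta_k$, and fix a set $U$ attaining $b$. For a cluster $C$, let $w_C=|C|/n$. A cluster that avoids $U$ has $w_C\le\beta$. Hence, for all $A$ and all $S$ of size $k$,
\begin{equation}
\label{eq:U}
f(A,S)\le\sum_{C:\,C\cap U\ne\emptyset}w_C\,\ind\{C\cap S\ne\emptyset\}+k\beta\le f(A,U)+k\beta.
\end{equation}
Always playing $U$ gives the first bound of Theorem~\ref{thm:upper}.

\subsection{The algorithm}

For a distribution $p$ on sets of size $k$, let $x_v(p)=\Prob_{S\sim p}(v\in S)$. Given $\eta>0$ and $\lambda\ge0$, define
\[
\Psi(p)=\frac1\eta\sum_Sp(S)\log p(S)-\lambda\sum_{v\in V}\log x_v(p).
\]
With $\phi(y)=y-1-\log y\ge0$, the Bregman divergence of $\Psi$ is
\[
D(p',p)=\frac1\eta\KL(p'\|p)+\lambda\sum_v\phi\bigl(x_v(p')/x_v(p)\bigr).
\]

\begin{framed}
\noindent\textbf{Mirror descent with cluster estimates}

\smallskip\noindent
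Given: $\eta$, $\lambda$, and a closed convex set $\cK$ of distributions containing one of full support.

\noindent Let $p_1$ minimize $\Psi$ over $\cK$. For $t=1,\dots,T$:
\begin{enumerate}
\item[(1)] Play $S_t\sim p_t$.
\item[(2)] With $q_C=\Prob_{S\sim p_t}(S\cap C\ne\emptyset)$, sum over the observed clusters to form
\[
\hat f_t(S)=\sum_{C:\,C\cap S_t\ne\emptyset}\frac{w_C}{q_C}\,\ind\{C\cap S\ne\emptyset\}.
\]
\item[(3)] Let $p_{t+1}$ maximize $\langle p,\hat f_t\rangle-D(p,p_t)$ over $p\in\cK$.
\end{enumerate}
\end{framed}

Fix a deterministic adversary. Write $f_t=f(A_t,\cdot)$, and let $\E_t$ denote expectation given the rounds before $t$. The iterates have full support because of the entropy term, and $\E_t\hat f_t=f_t$. First-order optimality in step (3) gives
\[
\langle p-p_{t+1},\hat f_t\rangle\le D(p,p_t)-D(p,p_{t+1})-D(p_{t+1},p_t)\qquad(p\in\cK).
\]
Also $D(p,p_1)\le\Psi(p)-\Psi(p_1)$ and $\Psi(p_1)\ge-(k\log n)/\eta$. Summing over $t$, we get
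\begin{equation}
\label{eq:md}
\E\sum_t\langle p-p_t,f_t\rangle\le\Psi(p)+\frac{k\log n}\eta+\E\sum_tM_t,
\end{equation}
where $M_t=\langle p_{t+1}-p_t,\hat f_t\rangle-D(p_{t+1},p_t)$.

We divide $M_t$ among the observed clusters. Let $\alpha_C=(w_C+1/k)/2$. At most $k$ clusters are observed, so their weights $\alpha_C$ sum to at most one. Let $q'_C=\Prob_{S\sim p_{t+1}}(S\cap C\ne\emptyset)$ and $y_v=x_v(p_{t+1})/x_v(p_t)$. Since clusters are disjoint,
\[
M_t\le\sum_{C:\,C\cap S_t\ne\emptyset}m_C,\qquad
m_C=w_C\frac{q'_C-q_C}{q_C}-\frac{\alpha_C}\eta\KL(p_{t+1}\|p_t)-\lambda\sum_{v\in C}\phi(y_v).
\]

\begin{lemma}
\label{lem:cluster}
Let $a=\eta w_C/(\alpha_Cq_C)$.
\begin{enumerate}
\item[(a)] If $a\le1$, then $q_Cm_C\le\eta w_C^2(1-q_C)/\alpha_C$.
\item[(b)] If $a>1$ and $\lambda\ge4kw_C$, then $q_Cm_C\le3k\eta w_C^2/\alpha_C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The variational formula for relative entropy and the bound $e^z\le1+z+z^2$ for $z\le1$ give
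\[
a(q'_C-q_C)-\KL(p_{t+1}\|p_t)\le\log\E_{S\sim p_t}e^{a(\ind\{S\cap C\ne\emptyset\}-q_C)}\le a^2q_C(1-q_C).
\]
Multiply by $\alpha_Cq_C/\eta$.

(b) We have $\sum_{v\in C}x_v(p_{t+1})\ge q'_C$ and $\sum_{v\in C}x_v(p_t)\le kq_C$. So some $v\in C$ satisfies $q'_C/q_C\le ky_v$. Since $y\le3+4\phi(y)$ for all $y>0$,
\[
m_C\le kw_Cy_v-\lambda\phi(y_v)\le3kw_C.
\]
Finally, $a>1$ means that $q_C<\eta w_C/\alpha_C$.
\end{proof}

Cluster $C$ is observed with probability $q_C$, and the bounds of Lemma~\ref{lem:cluster} do not depend on $S_t$. Thus $\E_tM_t$ is at most the sum of these bounds over all clusters of round $t$. We will also use
\begin{equation}
\label{eq:alpha}
w_C/\alpha_C\le2\min\{1,kw_C\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $S_*$ be the best set in hindsight, $R$ the expected regret, and $\nu$ the uniform distribution on sets of size $k$.

\emph{The second bound.} Take $\eta=\sqrt{k\log n/(6T)}$. If $\eta>1/4$, the claim follows from $R\le T$. Otherwise let $\lambda=0$ and $\cK=\{p:p\ge4\eta\nu\}$. Then
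\[
q_C\ge4\eta(1-e^{-kw_C})\ge2\eta\min\{1,kw_C\}.
\]
By \eqref{eq:alpha}, Lemma~\ref{lem:cluster}(a) applies to every cluster, and $\E_tM_t\le2\eta$. Using $p=(1-4\eta)\delta_{S_*}+4\eta\nu$ in \eqref{eq:md} yields
\[
R\le\frac{k\log n}{\eta}+6\eta T\le5\sqrt{kT\log n}.
\]

\emph{The third bound.} Take
\[
\eta=\min\Bigl\{\frac14,\sqrt{\frac{\log n}{k\beta T}}\Bigr\},\qquad\lambda=4k\beta,\qquad\cK=\{p:p(U)\ge2\eta\}.
\]
If $C$ meets $U$, then $q_C\ge2\eta$. Part (a) of the lemma applies and gives the bound $2\eta w_C(1-q_C)$. If $C$ avoids $U$, then $w_C\le\beta$. One of the two parts applies and gives at most $6k^2\eta w_C^2\le6k^2\eta\beta w_C$. Averaging the first inequality of \eqref{eq:U} over $S\sim p_t$ shows that
\[
\sum_{C:\,C\cap U\ne\emptyset}w_C(1-q_C)\le f_t(U)-\langle p_t,f_t\rangle+k\beta.
\]
The expected regret against $U$ is at most $R$. Therefore
\[
\E\sum_tM_t\le8k^2\eta\beta T+2\eta R.
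\]

Apply \eqref{eq:md} to $p=(1-2\eta-\frac1{2T})\delta_{S_*}+2\eta\delta_U+\frac1{2T}\nu$. By \eqref{eq:U}, its total reward is within $2\eta k\beta T+1$ of that of $S_*$. Since $x_v(p)\ge1/(2nT)$, we have $\Psi(p)\le4kb\log(2nT)$. Hence
\[
(1-2\eta)R\le\frac{k\log n}\eta+10k^2\eta\beta T+4kb\log(2nT)+1.
\]
Substituting the value of $\eta$ and using $b\ge1$ completes the proof. \qed

\section{Lower bound proofs}

To \emph{open} a connected set means to open all edges inside it. Edges are closed unless we say otherwise. We use three standard facts about connected graphs.
\begin{enumerate}
\item[(G1)] Any nonempty family of disjoint connected sets extends to a connected partition with the same number of parts, by adding adjacent vertices one at a time.
\item[(G2)] If $\{a,z\}$ is an edge of a 2-connected graph, its vertices can be ordered from $a$ to $z$ so that every prefix and every suffix is connected. This is an $st$-numbering \cite{lec}.
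\item[(G3)] Let $K$ be a block. For $u\in K$, let $O_u$ consist of $u$ and those components of the graph minus $u$ that miss $K$. The sets $O_u$ form a connected partition.
\end{enumerate}

\subsection{Tests}

\begin{definition}
A \emph{test} consists of a random pair $(A,Z)$, with $A\subseteq E$ and $Z$ Bernoulli of mean $\theta\in(0,1)$, and two nonempty families $\cS^+,\cS^-$ of seed sets, such that:
\begin{enumerate}
\item[(i)] every member of $\cS^+\cup\cS^-$ attains $m=\max_{|S|=k}\E g(A,S)$;
\item[(ii)] $\E[g(A,S)\mid Z=1]$ equals a constant $m_\pm$ on $\cS^\pm$, and $d=m_+-m_->0$.
\end{enumerate}
Running the test for $\tau$ rounds means playing $\tau$ independent copies of it. The \emph{winner} is $\cS^+$ if $\xi=\sum_t(Z_t-\theta)\ge0$, and $\cS^-$ otherwise. The \emph{value} of the run is $\frac d4\min\{\sqrt{\tau\theta},\tau\theta\}$.
\end{definition}

\begin{proposition}
\label{prop:tests}
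Consider a procedure that runs tests in succession for at most $T$ rounds in total, choosing each test and its length from the earlier winners. Suppose that for every possible sequence of winners, some seed set belongs to all of them, and the values sum to at least $\Lambda$. Then $n\,\Rf_k(G,T)\ge\Lambda$.
\end{proposition}

\begin{proof}
Open no edges in the unused rounds. The resulting random sequence does not depend on the player. During a test, the player reaches at most $m$ vertices per round in expectation.

Choose a set $S_*$ in all the winners, as a function of the variables $Z_t$. For $S\in\cS^\pm$, conditions (i) and (ii) imply
\[
\E[g(A,S)\mid Z]=m+\frac{m_\pm-m}{1-\theta}(Z-\theta).
\]
Given all the $Z_t$, the expected total of $S_*$ during a run is therefore $\tau m+(m_\pm-m)\xi/(1-\theta)$, where the sign is that of the winner. Given the earlier runs, $\xi$ has mean zero. So the expected excess over $\tau m$ is $d\,\E|\xi|/(2(1-\theta))$.

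Let $\sigma^2=\tau\theta(1-\theta)$. Since $\E\xi^4\le3\sigma^4+\sigma^2$, H\"older's inequality gives
\[
\E|\xi|\ge\frac{(\E\xi^2)^{3/2}}{(\E\xi^4)^{1/2}}\ge\frac12\min\{\sigma,\sigma^2\}.
\]
The expected excess is thus at least the value of the run. Sum over the runs.
\end{proof}

\begin{lemma}[Partition test]
\label{lem:partition}
Let $s\ge1$, and let $X,Y_1,\dots,Y_k$ be a connected partition whose parts have at least $s+1$ vertices. Among the seed sets that meet $k$ different parts, let $\cS^+$ contain those that meet $X$, and $\cS^-$ the others. There is a test with these families whose value over $\tau$ rounds is at least $c\min\{\sqrt{\tau s|X|},\tau s\}$.
\end{lemma}

\begin{proof}
Open each part $P$ independently with probability $s/(2(|P|-1))$, and let $Z$ indicate that $X$ is opened. If $P$ contains $j\ge1$ seeds, they reach at most $j+s/2$ vertices in expectation, with equality when $j=1$. This proves (i). Condition (ii) holds with $d=|X|-1-s/2\ge(|X|-1)/2$, and $\theta=s/(2(|X|-1))$.
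\end{proof}

\subsection{From dismantling to packing}

\begin{lemma}
\label{lem:packing}
Let $\ell\ge1$ be an integer with $4k^2\ell\le b_k$. Then $G$ has a connected partition into $k+1$ parts of size at least $\ell$.
\end{lemma}

\begin{proof}
Let $m$ be the largest number of disjoint connected sets of size at least $\ell$. By (G1), it suffices to rule out $m\le k$. Suppose $m\le k$, and choose a connected partition into $m$ parts of size at least $\ell$ that minimizes $\sum_P|P|^2$. For some $h\in\{3\ell,4\ell,\dots,(k+3)\ell\}$, no part has size in $[h,h+\ell)$. Call a part \emph{small} if its size is below $h$, and \emph{large} otherwise.

We claim that each large part $P$ has a vertex $u_P$ such that all components of $G[P]-u_P$ have fewer than $\ell$ vertices. By maximality of $m$, the set $P$ does not contain two disjoint connected sets of size at least $\ell$. In a depth-first search tree of $G[P]$, let $u_P$ be a deepest vertex whose subtree has at least $\ell$ vertices. Its child subtrees have fewer than $\ell$ vertices each, and no edge joins two of them. The set $P_0$ of vertices outside the subtree of $u_P$ is empty or connected, so $|P_0|<\ell$. Add to $P_0$, one at a time, the child subtrees adjacent to it. If the size reached $\ell$, it would first do so at a value below $2\ell$. The rest of $P$ would then be connected and of size above $2\ell$, a contradiction. This proves the claim. We call the components of $G[P]-u_P$ \emph{pieces}.

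No piece $D$ of a large part $P$ is adjacent to a small part $P'$. Otherwise, moving $D$ to $P'$ would give an admissible partition with a smaller sum of squares, because $|P'|+|D|<h+\ell\le|P|$.

Now delete the vertices $u_P$, of which there are at most $k$. Each remaining component is a union of small parts or a union of pieces. In the first case, it has fewer than $k(k+3)\ell\le4k^2\ell$ vertices. In the second case, it has fewer than $\ell$. Indeed, otherwise it contains a connected union of pieces with size in $[\ell,2\ell)$. Removing this union leaves every large part connected and of size above $2\ell$, which contradicts the maximality of $m$. Hence $b_k<4k^2\ell$, contrary to the hypothesis.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each case we run one test for $T$ rounds and apply Proposition~\ref{prop:tests}.

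\emph{Case 1: $b_k\ge8k^2$.} Apply Lemma~\ref{lem:packing} with $\ell=\lfloor b_k/(4k^2)\rfloor\ge2$, and let $X$ be the largest part. Then $|X|\ge n/(k+1)$. Lemma~\ref{lem:partition} with $s=\ell-1\ge b_k/(16k^2)$ gives the result.

In the remaining cases $b_k<8k^2$, so a test of value $c\min\{\sqrt{Tn},T\}$ suffices.

\emph{Case 2: $k=1$.} A connected graph on at least four vertices that is not a star has two disjoint edges. Extend them by (G1) and use Lemma~\ref{lem:partition} with $s=1$ and $X$ the larger part.

\emph{Case 3: $k\ge2$.} Take a subtree of $G$ with $n-k+2$ vertices, and remove two of its leaves $l_1,l_2$. This leaves a connected set $X$ of size $n-k$ that is adjacent to both. Let $L=V\setminus X$ and $\theta=1/(2(n-k)-1)$. If $Z=1$, open $X$. If $Z=0$, open $X\cup\{l_1\}$ or $X\cup\{l_2\}$ with equal probability.

The seed set $L$ misses $\theta(n-k)=(1+\theta)/2$ vertices in expectation. Every other seed set omits a vertex of $L$, and misses that vertex with probability at least $(1+\theta)/2$. For $x\in X$, the set $L'=(L\setminus\{l_2\})\cup\{x\}$ misses exactly $(1+\theta)/2$ vertices in expectation. So $\cS^+=\{L'\}$ and $\cS^-=\{L\}$ define a test. It has $d=n-1-k\ge n/4$ and $\theta\ge1/(2n)$, which gives the required value.
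\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
When $T\ge n^2\log n$, we have $T\beta_k\ge k$, so the second term attains the minimum in Theorem~\ref{thm:lower}. Also $T/\log^2(nT)\ge n^2/(16\log n)$ in this range. Since $b_k\le n$, this implies $b_k\log(nT)\le4\sqrt{T\beta_k\log n}$. Now apply the third bound of Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:block}}

Constants in this proof depend on $k$ and $\varepsilon$. By Theorem~\ref{thm:lower}, we may assume that $n$ is large. Let $K$ be the vertex set of the 2-connected subgraph, and set
\[
s=\min\Bigl\{\Bigl\lfloor\frac{b_k}{4k^2}\Bigr\rfloor-1,\ \Bigl\lfloor\frac{\varepsilon n}{4(k+1)}\Bigr\rfloor\Bigr\}\ge cb_k.
\]
By Lemma~\ref{lem:packing}, there is a connected partition into $k+1$ parts of size at least $s+1$. We may assume that no part contains all of $K$. If one does, split $K$ into two connected halves by (G2), and extend the halves to a partition of that part by (G1). Then merge one of the other $k$ parts with any adjacent part.

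Let $X$ be a part containing the most vertices of $K$, and let $Y_1,\dots,Y_k$ be the others. Identify all vertices outside $X$ to a single vertex $y$. Since $X$ is connected, $y$ is not a cut vertex of the new graph, so it lies in a unique block. This block contains $K\cap X$, because $K$ is 2-connected and has a vertex outside $X$. Order the block as $y,u_1,\dots,u_p$ by (G2), where $p\ge\varepsilon n/(k+1)$. The sets $O_{u_i}$ of (G3) partition $X$.

Each $u_i$ has a neighbor in some $Y_l$ or among $u_1,\dots,u_{i-1}$. Choose one such neighbor, and give $u_i$ its label $\iota(i)\in\{1,\dots,k\}$, where vertices of $Y_l$ have label $l$. For each $j\le p/2$, the sets
\[
X^j=\bigcup_{i>j}O_{u_i},\qquad Y_l^j=Y_l\cup\bigcup_{i\le j:\ \iota(i)=l}O_{u_i}\quad(1\le l\le k)
\]
form a connected partition. All parts have at least $s+1$ vertices, and $|X^j|\ge p/2$.

Fix $y_l\in Y_l$, and let $S^i=\{u_i\}\cup\{y_l:l\ne\iota(i)\}$. In the partition test with index $j$, the set $S^i$ belongs to $\cS^+$ if $i>j$ and to $\cS^-$ if $i\le j$. Let $h=\min\{T,\lfloor\log_2(p/2)\rfloor\}$. Perform a binary search on $i\in\{1,\dots,2^h\}$ using $h$ such tests, each of length $\lfloor T/h\rfloor$, and always keep the winning half. The final $S^i$ belongs to every winner. The values sum to at least $c\min\{\sqrt{Thb_kn},Tb_k\}$. If $h=T$, the second term is the smaller. Otherwise $h\ge c\log n$. In both cases, Proposition~\ref{prop:tests} gives the result. \qed

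\section{Proof of Theorem~\ref{thm:entropy}}

For a star, $\cH$ and the regret are both zero, so assume $b_1\ge2$. Call the fibers of $\pi_s$ the \emph{$s$-cells}.

\begin{lemma}
\label{lem:cells}
Any two branches are nested or disjoint, and $\pi_{s'}\circ\pi_s=\pi_{s'}$ for $s'\ge s$. Every $s$-cell is connected. Every component of the complement of an $s$-cell is a union of $s$-cells and has more than $s$ vertices.
\end{lemma}

\begin{proof}
Let $D,D'$ be branches at $u,u'$. If $u'\in D$, then $V\setminus D$ is connected, contains $r$, and avoids $u'$, so $D'\subsetneq D$. If $u'\notin D$, $u\notin D'$, and the branches meet, then each contains the other. Thus branches are nested or disjoint, and $D'\subsetneq D$ holds exactly when $u'\in D$. It follows that an $s$-cell consists of a vertex $u$ lying in no branch of size at most $s$, together with all branches at $u$ of size at most $s$. Connectivity and the composition rule follow from this description.

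A component of the complement of that cell is a union of cells, since cells are connected. It is either a branch at $u$ with more than $s$ vertices, or the component of $G-u$ containing $r$. In the latter case, let $D$ be the branch at $r$ containing $u$, so that $s<|D|\le b_1$. All branches at $u$ are smaller than $D$. But $G-u$ has a component of size at least $b_1$, which must then be the one containing $r$.
\end{proof}

Let $J$ be the least integer with $2^J\ge b_1$, and write $\rho_j=\pi_{2^j}$, so that $\rho_J\equiv r$. For any random vertex $W$, the entropy $H(\pi_sW)$ is nonincreasing in $s$. Therefore
\begin{equation}
\label{eq:dyadic}
\sum_{s\ge1}H(\pi_sW)\le\sum_{j=0}^{J-1}2^jH(\rho_jW)\le2\sum_{s\ge1}H(\pi_sW).
\end{equation}

\subsection{The upper bound}

The game is finite. By the minimax theorem, it suffices to bound the expected regret when $(A_1,\dots,A_T)$ is drawn from a known distribution. Write $g_t(v)=g(A_t,\{v\})$, and let $v_*$ maximize $\sum_tg_t(v)$. A leaf never does better than its neighbor, so we may choose $v_*$ with $\rho_0v_*=v_*$. The player draws $v_t$ from the conditional law of $v_*$ given $A_1,\dots,A_{t-1}$.

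Define $x_{j,t}(v)=g_t(\rho_jv)-g_t(\rho_{j+1}v)$, which is a function of $(\rho_jv,A_t)$. Then
\begin{equation}
\label{eq:chain}
g_t(v_*)-g_t(v_t)=\sum_{j<J}\bigl(x_{j,t}(v_*)-x_{j,t}(v_t)\bigr).
\end{equation}

We first bound the increments at $v_*$. Let $y_{j,t}=g_t(v_*)-g_t(\rho_jv_*)$. If $y_{j,t}>0$, the cluster of $v_*$ avoids $\rho_jv_*$, so it lies in a branch of size at most $2^j$. Hence
\[
\sum_j2^{-j}(y_{j,t})_+\le\sum_{j:\,2^j\ge g_t(v_*)}2^{-j}g_t(v_*)\le2.
\]
Optimality of $v_*$ gives $\sum_ty_{j,t}\ge0$ for each $j$, and so $\sum_{j,t}2^{-j}|y_{j,t}|\le4T$. Since $x_{j,t}(v_*)=y_{j+1,t}-y_{j,t}$ and $|x_{j,t}|\le n$, we obtain
\begin{equation}
\label{eq:second}
\sum_{j,t}2^{-j}x_{j,t}(v_*)^2\le12nT.
\end{equation}

For distributions $P,Q$, a number $\gamma>0$, and a function $x$ with $\gamma|x|\le1/2$, the variational formula gives
\[
\E_P[\gamma x-\gamma^2x^2]\le\E_P\log(1+\gamma x)\le\KL(P\|Q)+\gamma\,\E_Qx.
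\]
Condition on $A_1,\dots,A_{t-1}$. Let $P$ be the law of $(\rho_jv_*,A_t)$ and $Q$ the law of $(\rho_jv_t,A_t)$. Then $Q$ is the product of the marginals of $P$. Taking $\gamma=\eta2^{-j}$ with $\eta\le1/(2n)$ and averaging over the past, we get
\[
\E\bigl[x_{j,t}(v_*)-x_{j,t}(v_t)\bigr]\le\frac{2^j}\eta I(\rho_jv_*;A_t\mid A_1,\dots,A_{t-1})+\eta2^{-j}\E x_{j,t}(v_*)^2.
\]
The mutual informations sum over $t$ to at most $H(\rho_jv_*)$. By \eqref{eq:dyadic}, \eqref{eq:chain}, and \eqref{eq:second}, the expected regret is at most $2\cH/\eta+12\eta T$. Choose $\eta=\sqrt{\cH/(6T)}$, which is at most $1/(2n)$ because $\cH\le\log n$ and $T\ge n^2\log n$. The bound becomes $4\sqrt{6T\cH}\le10\sqrt{T\cH}$.

\subsection{The lower bound}

The main step is to split any sufficiently spread distribution on cells by a single test.

\begin{lemma}
\label{lem:split}
Let $k=1$ and $1\le s\le n$. Let $\omega$ be a distribution on the $s$-cells that gives each cell mass at most $1/8$. There is a union $X$ of cells with $1/8\le\omega(X)\le7/8$, and a test with $\cS^+=X$ and $\cS^-=V\setminus X$, whose value over $\tau$ rounds is at least $c\min\{\sqrt{\tau sn},\tau s\}$.
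\end{lemma}

\begin{proof}
We will find such a set $X$ with $|X|\ge n/2$, and three families $\cF_1=\{X\},\cF_2,\cF_3$ with the following properties. Each family consists of disjoint connected sets $C$ with $|C|-1\ge s/8$, and every vertex is covered by the same number of families.

Given these, choose a family uniformly and open each of its members $C$ independently with probability $s/(8(|C|-1))$. All vertices have the same expected reward. Let $Z$ indicate that $\cF_1$ is chosen and $X$ is opened. This is a test with $d=|X|-1$ and $\theta=s/(24d)$, and it has the stated value.

Let $G_s$ be the graph obtained by contracting every $s$-cell. Sizes below always count vertices of $G$.

\emph{Case 1: for some cell $u$, every component of $G_s-u$ has mass at most $3/4$.} These components have total mass at least $7/8$, so they can be divided into two groups of mass at least $1/8$ each. Indeed, take as the first group one component of mass at least $1/8$ if there is one, and otherwise add components until their mass reaches $1/8$. Let $X$ be the union of $u$ and the group with more vertices. Let $\cF_2$ be the other group, and let $\cF_3$ be empty. Lemma~\ref{lem:cells} gives the size condition, and every vertex is covered once.

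\emph{Case 2: for every cell $u$, some component $D(u)$ of $G_s-u$ has mass above $3/4$.} In the block-cut tree of $G_s$, direct the edge between a cut vertex $u$ and a block $K$ toward $K$ if $K-u\subseteq D(u)$, and toward $u$ otherwise. Every cut vertex has an outgoing edge, so some block $K$ is a sink. For $u\in K$, the set $O_u$ of (G3) is the complement of $D(u)$, and so $\omega(O_u)<1/4$. In particular, $K$ has at least five cells and is 2-connected.

We first find a connected partition $V=O\cup B$ into unions of the sets $O_u$ such that
\[
|O|\ge n/4,\qquad|B|-1\ge s/8,\qquad\omega(B)\ge1/2.
\]
If some $|O_u|\ge n/4$, take $O=O_u$ and $B=D(u)$, and apply Lemma~\ref{lem:cells}. Otherwise, order $K$ by (G2) and cut after the first prefix whose sets $O_u$ contain at least $n/4$ vertices. Both sides are connected and have at least $n/4$ vertices. Let $B$ be a side of mass at least $1/2$. It contains at least three sets $O_u$, so $|B|-1\ge|B|/2\ge s/8$.

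Contract $K\cap O$ to one vertex $o$ of $K$. The result is 2-connected, because $K\cap B$ is connected and has at least three cells. Order it by (G2) from $o$ to a neighbor of $o$. Let $P$ be the union of the sets $O_u$ over the shortest initial segment after $o$ that has mass at least $1/8$, and let $Q=B\setminus P$. Then $\omega(P)<3/8$, so $\omega(Q)>1/8$. The set $O\cup P$ is connected because it is a prefix. The set $O\cup Q$ is connected because $Q$ is a suffix containing a neighbor of $o$.

The sets $O\cup P$, $O\cup Q$, and $B$ satisfy the size condition and cover every vertex twice. Let $X$ be the larger of the first two, and let the remaining two sets form $\cF_2$ and $\cF_3$.
\end{proof}

Call the $2^j$-cells the cells of \emph{level} $j$. Set $\Phi_0(Q)=0$ for cells of level $0$. For a cell $Q$ of level $j+1$, define
\begin{equation}
\label{eq:recursion}
\Phi_{j+1}(Q)=2^j\log\sum_{Q'\subseteq Q}\exp\bigl(\Phi_j(Q')/2^j\bigr),
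\end{equation}
where $Q'$ ranges over cells of level $j$. Let $\Phi=\Phi_J(V)$. The identity $\log\sum_ie^{z_i}=\max_p\{H(p)+\langle p,z\rangle\}$, applied at each level, gives
\[
\Phi=\max_W\sum_{j<J}2^jH(\rho_jW\mid\rho_{j+1}W).
\]
By the chain rule, $\Phi\le n\log n$ and
\[
\sum_{j<J}2^jH(\rho_jW)=\sum_{j<J}(2^{j+1}-1)H(\rho_jW\mid\rho_{j+1}W).
\]
Together with \eqref{eq:dyadic}, this shows that $\Phi/2\le n\cH\le2\Phi$.

Let $L=\Phi/(2\log8)$. If $L<2^J$, then $\cH\le c'\beta_1$, and Theorem~\ref{thm:main} gives the lower bound. So assume $L\ge2^J$.

The adversary maintains a level $j$ and a family $\mathcal Q$ of surviving cells of that level. It starts with all cells of level $J-1$. Define
\[
\Pi=2^j\log\sum_{Q\in\mathcal Q}e^{\Phi_j(Q)/2^j},\qquad\omega(Q)=e^{(\Phi_j(Q)-\Pi)/2^j}\quad(Q\in\mathcal Q).
\]
Then $\omega$ is a distribution, and initially $\Pi=\Phi$. The adversary repeats the following step.
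\begin{itemize}
\item If some $Q$ has $\omega(Q)>1/8$, pass to the cells of level $j-1$ inside $Q$. The new value of $\Pi$ is $\Phi_j(Q)$. If $j=0$, stop instead, with $\Pi=0$.
\item Otherwise, run the test of Lemma~\ref{lem:split} at scale $s=2^j$, and keep the surviving cells on the winning side.
\end{itemize}
Each step lowers $\Pi$ by at most $2^j\log8$, and a step of the first kind occurs once per level. So, for every sequence of winners, the scales of the tests sum to at least $\Phi/\log8-2^J\ge L$. Stop as soon as their sum reaches $L$. It is then at most $2L$.

Give a test of scale $s$ the length $\tau=\lfloor Ts/(2L)\rfloor$. The total length is at most $T$. Since $T\ge n^2\log n$ and $2L\le n\log n$, we have $\tau\ge n$. The value of the run is therefore at least $cs\sqrt{Tn/L}$, and the values sum to at least $c\sqrt{TnL}\ge c'n\sqrt{T\cH}$. Any surviving vertex belongs to every winner, so Proposition~\ref{prop:tests} completes the proof. \qed

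\section{Proof of Theorem~\ref{thm:examples}}

In both parts, we fix a player and use adversaries whose rounds are independent and identically distributed. The pseudo-regret is then the expected sum of the nonnegative gaps in mean reward between the best vertex and the vertices played. We state gaps in numbers of vertices, and divide by $n$ to obtain the regret.

\subsection{Part (a)}

Let $N\ge16$ and $M=2^N$. Take a vertex $r$ with $NM$ leaves. Add a path $a_1,\dots,a_N$, and join every $a_i$ to $r$. For each $i$, add a path $L_i$ on $M$ vertices, and join all of them to $a_i$. Then $n=2NM+N+1$, and $r$ attains $b_1$. For $s\ge M$, the map $\pi_s$ takes at most $N+1$ values. Hence
\[
\cH\le\frac Mn\log n+\log(N+1)\le c'\log\log n,
\]
and Theorem~\ref{thm:entropy} gives the bound on $\Rf_1$.

Under $\Prob_0$, each round is of one of the following types.
\begin{enumerate}
\item With probability $1/4$, open $\bigcup_i(L_i\cup\{a_i\})$.
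\item With probability $1/2$, open each $L_i$ separately.
\item With probability $1/16$, choose $i$ uniformly. Open the edges from $r$ to its leaves and to $a_i$. Open each edge from $a_i$ to $L_i$ independently with probability $1/2$.
\item Otherwise, open nothing.
\end{enumerate}
For $v\in L_i$, let $\Prob_v$ be the same, except that in type 3 with index $i$, the edge $\{a_i,v\}$ is open with probability $1/2+\epsilon$. Here $\epsilon=\frac N2\sqrt{(\log M)/T}\le\frac12$.

The cluster of $r$ in type 3 has more than $NM$ and at most $2NM$ vertices. Let $\mu=(N(M+1)-1)/4$. Under all of these laws, the mean of $g-1$ is at most $NM/8$ at $r$ and its leaves, at most $\mu+M/8$ at each $a_i$, and at least $\mu+(M-1)/2$ on each $L_i$. Thus $r$ and its leaves have gap at least $NM/8$, and each $a_i$ has gap at least $M/4$.

Under $\Prob_v$ with $v\in L_i$, any other $v'\in L_i$ has gap at least $\epsilon NM/(16N)=\epsilon M/16$. To see this, compare the two outcomes in which exactly one of $v,v'$ is attached to $a_i$. Vertices on the other paths $L_{i'}$ have mean no larger than that of $v'$. So every vertex other than $v$ has gap at least $\epsilon M/16$.

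Let $T_0$ count the plays of $r$ and its leaves, and let $T_i$ count the plays in $L_i\cup\{a_i\}$. If $\E_0T_0\ge T/N$, the regret under $\Prob_0$ is at least $cT/N\ge c\sqrt{T\log M}$. Otherwise, choose $i$ with $\E_0T_i\le T/N$. Let $\tau=\lfloor8T/N\rfloor$, and let $\mathcal E$ be the event $T_0+T_i>\tau$. By Markov's inequality, $\Prob_0(\mathcal E)\le1/4$.

In rounds not counted by $T_0+T_i$, the feedback has the same law under $\Prob_0$ and under every $\Prob_v$ with $v\in L_i$. Generate the counted rounds from successive entries of a separate list of independent edge sets. The event $\mathcal E$ is determined by the first $\tau$ entries and by randomness whose law does not depend on $v$. Let $\Lambda_v$ be the likelihood ratio of these entries under $\Prob_v$ relative to $\Prob_0$. Then $\E_0\Lambda_v\Lambda_{v'}=1$ for $v\ne v'$, and
\[
\E_0\Lambda_v^2=\Bigl(1+\frac{4\epsilon^2}{16N}\Bigr)^\tau\le\sqrt M.
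\]
The average of $\Lambda_v$ over $v\in L_i$ therefore has variance at most $M^{-1/2}$. By Cauchy--Schwarz, some $v\in L_i$ satisfies $\Prob_v(\mathcal E)\le1/4+M^{-1/4}\le1/2$. Outside $\mathcal E$, the vertex $v$ is played at most $\tau\le T/2$ times. The regret under $\Prob_v$ is thus at least
\[
\frac T4\cdot\frac{\epsilon M}{16n}\ge c\sqrt{T\log M}.
\]
Since $\log M\ge c\log n$, both cases give the claim. \qed

\subsection{Part (b)}

Take $m$ copies of $K_{N,N}$ and join a new vertex $r$ to all $mN$ left vertices. Then $n=2mN+1$ and $b_1=2N$. Under $\Prob_0$, open all edges at $r$ with probability $1/2$, and otherwise open nothing. Let $\epsilon=\min\{1/2,m/\sqrt T\}$. For a left vertex $v$, obtain $\Prob_v$ by moving probability $\epsilon$ from the empty outcome to a new outcome, in which only the $N$ edges from $v$ to the right side of its copy are open. Under $\Prob_0$, right vertices have gap $mN/2$. Under $\Prob_v$, every vertex other than $v$ has gap at least $\epsilon N$.

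Consider only the first $\tau=\min\{T,\lfloor mN/(4\epsilon)\rfloor\}$ rounds. Let $F$ be the expected number of plays of right vertices in these rounds under $\Prob_0$. If $F\ge m/(4\epsilon)$, the regret under $\Prob_0$ is at least $cm/\epsilon\ge c\sqrt T$.

Otherwise, couple $\Prob_0$ and $\Prob_v$ so that their edge sets agree except when the new outcome occurs. The histories agree until that outcome occurs while the seed is $v$ or a right vertex in the copy of $v$. For a uniformly random $v$, the probability that this happens within $\tau$ rounds is at most
\[
\epsilon\Bigl(\frac Fm+\frac\tau{mN}\Bigr)\le\frac12.
\]
The expected number of plays of $v$ under $\Prob_v$, averaged over $v$, is then at most $\tau/2+\tau/(mN)\le3\tau/4$. So for some $v$, the regret is at least
\[
\frac{\epsilon N\tau}{4n}\ge c\min\Bigl\{\frac{\epsilon T}m,N\Bigr\}\ge c'\min\bigl\{T\beta_1,\sqrt T,b_1\bigr\}.
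\]
This completes the proof. \qed

\end{document}
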